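\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\oY}{\overline{Y}}

\title{\bf Closed-form estimators with optimal sample complexity over a whole weighted exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila, Nakano and Saulo proved that their closed-form estimators for a weighted exponential family are consistent at each fixed parameter $(\mu,\sigma)$ when the generator is a power. We change one function in their formula and obtain estimators that are valid for every generator and satisfy a finite-sample bound on the entire parameter space. Relative accuracy $\varepsilon$ is reached with a sample of size of order $1/(\varepsilon^2\min\{1,\sigma+\mu^2,\mu+1/\sigma\})$, and no estimator improves this order locally at any parameter. The original estimators lack this property, even for power generators. We also compute their limit for general generators, show that it can be the wrong root of a quadratic, and characterize the generators for which they always lie in the parameter space.
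\end{abstract}

\section{Introduction}

This work concerns closed-form estimation of $\psi=(\mu,\sigma)\in(0,\infty)^2$ in the weighted exponential family of \citet{VNS24},
\begin{align}\label{pdf}
f(x;\psi)=\frac{(\mu\sigma)^{\mu+1}}{(\sigma+1)\Gamma(\mu+1)}\,[1+T(x)]\,\frac{|T'(x)|}{T(x)}\exp\{-\mu\sigma T(x)+\mu\log T(x)\},\quad x\in D.
\end{align}
The generator $T$ is a known, strictly monotone, twice differentiable map of an interval $D$ onto $(0,\infty)$. We call it \emph{regular} if $D=(0,\infty)$, $T\in C^2$ and $T'$ does not vanish. Table~\ref{tab} groups the eight models listed in that paper.

\begin{table}[ht]
\centering
\caption{The generators of \citet{VNS24}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Distributions & $T(x)$ & $s$\\
\hline
Weighted Lindley and Nakagami, and their inverses & $x^{s}$ & $\pm1,\pm2$\\
Weighted exponentiated Lindley and Nakagami & $\log(1+x^s)$ & $1,2$\\
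Weighted log-Lindley and log-Nakagami & $\exp(x^s)-1$ & $1,2$\\
\hline
\end{tabular}
\end{table}

Several authors have obtained explicit estimators by adding a power parameter to a model and using its likelihood equation. \citet{YC17} did so for the gamma distribution, \citet{KJ21} for the weighted Lindley distribution, and \citet{VNS24} for \eqref{pdf}. Theorem 4.1 of the last paper gives strong consistency when $T$ is a power, and the limit for other generators is left to numerical analysis. \citet{VS24} state asymptotic normality for the same generators, and \citet{VNS26} study the unweighted family. Equations of this kind are moment identities \citep{TIK20}, and their version with a free test function belongs to Stein's method of moments \citep{EFGPS}. \citet{RRRL} include \eqref{pdf} in a general theory whose limit theorem applies to a root near the true value. Explicit estimators that are asymptotically efficient at a fixed parameter are also known \citep{KJAZ24}. These are limit results with $\psi$ held fixed. We know of no finite-sample bound for \eqref{pdf} that is uniform in $\psi$.

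Our main result, Theorem~\ref{main}, gives such a bound, of optimal order. Put
\begin{align}\label{tau}
d(\psi,\psi')=\max\left\{\Big|\log\frac{\mu'}{\mu}\Big|,\Big|\log\frac{\sigma'}{\sigma}\Big|\right\},\qquad
\tau=\min\left\{1,\ \sigma+\mu^2,\ \mu+\frac1\sigma\right\}.
\end{align}
We construct a strongly consistent estimator $\widetilde\psi$, computed from four sample means and one square root, such that
\[
\PP\{d(\widetilde\psi,\psi)>\varepsilon\}\leqslant \frac{K}{n\tau\varepsilon^2}
\]
for all $T$, $\psi$, $n\geqslant2$ and $0<\varepsilon\leqslant1$, with $K$ an absolute constant. A matching lower bound shows that $n\tau$ is the effective sample size of the problem. The asymptotic covariance of $\widetilde\psi$ is within an absolute factor of the Cram\'er--Rao bound.

We also determine the scope of the original estimators. They are consistent for all of Table~\ref{tab}, but for $T(x)=1000x$ they are inconsistent on an open set of parameters. Even for $T(x)=x$ they can fail along sequences with $n\tau\to\infty$.

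Section~\ref{s2} generalizes the likelihood equations. Section~\ref{s3} defines the estimators and settles their existence in finite samples. Section~\ref{s4} contains the limit theory and the uniform bounds, and Section~\ref{s5} treats particular generators.

\section{A generalization of the likelihood equations}\label{s2}

Let $Y$ have density \eqref{pdf}, and write
\[
\lambda=\mu\sigma,\quad q=\frac1{\sigma+1},\quad r=q(1-q),\qquad W=T(Y),\quad G=\lambda W,\quad U=\frac{W}{1+W}.
\]
Let $p_\alpha$ be the gamma density with shape $\alpha$ and rate $\lambda$, and let $\E_\alpha$ denote expectation when $W$ has density $p_\alpha$. The digamma and trigamma functions are $\psi^{(0)}$ and $\psi^{(1)}$. For every generator, $W$ has density
\begin{align}\label{mix}
p(w)=(1-q)(1+w)p_\mu(w)=(1-q)p_\mu(w)+q\,p_{\mu+1}(w).
\end{align}
Hence
\begin{align}\label{mom}
\E(U)=q,\qquad m\equiv\E(W)=\frac{\mu+q}{\lambda},\qquad \Var(G)=\mu+q+r,\qquad \frac{\Var(W)}{m^2}\leqslant\frac2{\mu+q}.
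\end{align}
The formula for $m$ is equivalent to $(m\sigma-1)(\sigma+1)=1/\mu$.

For $\nu,x>0$, let $\varsigma(\nu,x)$ be the positive solution $t$ of $(xt-1)(t+1)=1/\nu$. It exceeds $1/x$, it is strictly decreasing in $\nu$, and $\sigma=\varsigma(\mu,m)$. Since
\[
\frac{\partial\log m}{\partial\log\sigma}=-1-\frac{r}{\mu+q},\qquad \frac{\partial\log m}{\partial\log\mu}=-\frac{q}{\mu+q},
\]
implicit differentiation gives
\begin{align}\label{lip}
\left|\log\frac{\varsigma(\nu,x)}{\varsigma(\nu',x')}\right|\leqslant\left|\log\frac{\nu}{\nu'}\right|+\left|\log\frac{x}{x'}\right|.
\end{align}

A \emph{test function} is a function $h\in C^1(0,\infty)$ that has the sign of $w-w_0$ for some $w_0>0$. We associate with it
\[
\gamma(w)=wh'(w),\qquad \zeta(w)=\gamma(w)+\frac{wh(w)}{1+w},\qquad S(w)=\zeta(w)+(\mu-\lambda w)h(w).
\]
Differentiation shows that $S=(whp)'/p$. Thus $S$ is the score at $t=0$ of the model obtained from a transformation $w\mapsto w+twh(w)+o(t)$. For a regular generator, the power transformation of $Y$ corresponds to
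\begin{align}\label{hT}
h_T(w)=\frac{T'(y)}{T(y)}\,y\log y,\qquad y=T^{-1}(w).
\end{align}
This is a test function with $w_0=T(1)$, and for it
\[
\zeta(w)=1+\log y+\left[\frac{T''(y)}{T'(y)}+\frac{T'(y)}{1+T(y)}-\frac{T'(y)}{T(y)}\right]y\log y .
\]
We omit the argument $W$ inside expectations, and set $z=\E(\zeta)$, $y_4=\E(h)$ and $y_5=\E(Wh)$. The next lemma is Stein's integration by parts for the density $p$.

\begin{lemma}\label{stein}
If
\begin{align}\label{int}
\E|\zeta|+\E[(1+W)|h|]<\infty,
\end{align}
then $\E(S)=0$, that is, $z=\mu(\sigma y_5-y_4)$.
\end{lemma}

\begin{proof}
The function $F=whp$ has the integrable derivative $Sp$, so it has finite limits at $0$ and $\infty$. Both limits vanish, because $F(w)/w=h(w)p(w)$ is integrable. Hence $\int Sp=0$.
\end{proof}

\section{The new estimators}\label{s3}

\subsection{Closed form}

Given a random sample $Y_1,\ldots,Y_n$ from \eqref{pdf}, let $W_i=T(Y_i)$ and let $\PP_n$ denote the sample average. For a test function $h$, put
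\[
\oZ=\PP_n\zeta,\qquad \oY_4=\PP_nh,\qquad \oY_5=\PP_n(Wh),\qquad \oW=\PP_nW.
\]
The likelihood equation for $\sigma$ is $\oW=m$. Eliminating $\mu$ between it and $\PP_nS=0$ gives $Q_n(\sigma)=0$, where
\[
Q_n(t)=\oZ(\oW t-1)(t+1)-(t\oY_5-\oY_4).
\]
We define $\widehat\psi=(\widehat\mu,\widehat\sigma)$ by
\begin{align}\label{est}
\begin{split}
\widehat\sigma&=\frac{\oZ(1-\oW)+\oY_5+\sqrt{[\oZ(1-\oW)+\oY_5]^2+4\oZ\,\oW(\oZ-\oY_4)}}{2\oZ\,\oW},\\
\widehat\mu&=\frac1{(\oW\widehat\sigma-1)(\widehat\sigma+1)}.
\end{split}
\end{align}
The square root is the principal complex one. If $\oZ=0$ and $\oY_5<0$, we use the continuous extension $\widehat\sigma=\oY_4/\oY_5$. If $\oZ=0$ and $\oY_5\geqslant0$, we set $\widehat\sigma=\infty$.

When $\oZ\ne0$, the equation $Q_n(\widehat\sigma)=0$ gives $\widehat\mu=\oZ/(\widehat\sigma\oY_5-\oY_4)$. So the choice $h=h_T$ gives exactly the estimator of \citet{VNS24}, which we call the \emph{original estimator}. The new estimator $\widetilde\psi=(\widetilde\mu,\widetilde\sigma)$ is \eqref{est} with
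\begin{align}\label{hnew}
h(w)=1-\log(1+w^{-1/3}),\qquad \gamma(w)=\frac1{3(1+w^{1/3})}.
\end{align}
This choice satisfies
\begin{align}\label{margin}
\zeta\geqslant\gamma/2>0.
\end{align}
Indeed, put $t=w^{1/3}$. If $h(w)\geqslant0$, there is nothing to prove. Otherwise $t<1/(e-1)<3/5$, and $\log x\leqslant x/e$ gives $-h(w)\leqslant(1+t)/(e^2t)$. Hence $-wh(w)/\gamma(w)\leqslant3t^2(1+t)^2/e^2<1/2$.

\subsection{Existence in finite samples}

Since $\zeta=w[(1+w)h]'/(1+w)$, the inequalities $\gamma\geqslant0$ and $\zeta\geqslant0$ together say that
\begin{align}\label{M}
h(w)\ \text{ and }\ (1+w)h(w)\ \text{ are nondecreasing.}\tag{M}
\end{align}

\begin{theorem}\label{exist}
If a test function satisfies \eqref{M}, then $\widehat\psi\in(0,\infty)^2$ for every nonconstant sample. In particular this holds for $\widetilde\psi$, whatever the generator. Conversely, if $T$ is regular and the original estimator lies in $(0,\infty)^2$ almost surely for every $n\geqslant2$, then $h_T$ satisfies \eqref{M}.
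\end{theorem}

\begin{proof}
We have $Q_n(1/\oW+t)=At^2+Bt-C$, where
\[
A=\oZ\,\oW,\qquad B=\oZ(1+\oW)-\oY_5,\qquad C=\frac1{2n^2\oW}\sum_{i,j}(W_i-W_j)[h(W_i)-h(W_j)].
\]
By \eqref{est}, $\widehat\psi\in(0,\infty)^2$ if and only if $\widehat\sigma\in(1/\oW,\infty)$. When $\widehat\sigma$ is real and finite, it is the root of $Q_n$ at which $Q_n'\geqslant0$.

Assume \eqref{M} and take a nonconstant sample. Then $A,C\geqslant0$. If $A,C>0$, the larger root in $t$ is positive. If $C=0$, then $h$ equals a constant $c\ne0$ on $[\min W_i,\max W_i]$, and \eqref{M} forces $c>0$. In that case $A>0$, and $B=c[(1+\oW)\PP_nU-\oW]<0$ by Jensen's inequality, so the larger root is again positive. Finally, let $A=0$ and $C>0$. Every $\zeta(W_i)$ vanishes, so the $h(W_i)$ are nonpositive, and they are not all zero. Thus $B=-\oY_5>0$, and the root $C/B$ is positive.

For the converse, let $h=h_T$. The estimate lies outside $(0,\infty)^2$ in each of the cases
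\[
\text{(i) } A<0,\ B<0;\qquad\qquad\text{(ii) } A>0,\ B>0,\ C<0.
\]
It suffices to find a two-point distribution whose averages satisfy (i) or (ii). The strict inequalities then persist for nearby rational weights, and so on an open set of samples of some size $n$.

Suppose that $\zeta(w_1)<0$ for some $w_1$. We claim that $\liminf_{w\to\infty}\zeta(w)/w\leqslant0$. Otherwise $[(1+w)h]'$, and hence $h$, grows at least linearly, so $1/(wh)$ is integrable at infinity. This is impossible, because $1/(wh)$ is the derivative of $\log|\log T^{-1}(w)|$, which tends to infinity. Fix $L>2w_1|h(w_1)/\zeta(w_1)|$, put mass $L/w_2$ at $w_2$, and put the remaining mass at $w_1$. For a suitable large $w_2$, we have $\oZ<\zeta(w_1)/2$, $\oW\geqslant L$ and $\oY_5\geqslant-w_1|h(w_1)|$. This gives (i).

Suppose instead that $\zeta\geqslant0$ but $h$ is not nondecreasing. Since $h'\geqslant0$ on $(0,w_0]$, there are $w_0<v<w_2$ with $h(v)>h(w_2)>0$. Apply the mean value theorem between $v$ and the last point before $v$ at which $h=h(w_2)$. It gives $w_1<w_2$ with $h'(w_1)>0$ and $h(w_1)>h(w_2)$. Put mass $\delta$ at $w_2$ and $1-\delta$ at $w_1$. Then $C<0$, while $A\to w_1\zeta(w_1)>0$ and $B\to(1+w_1)\gamma(w_1)>0$ as $\delta\to0$. This gives (ii).
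\end{proof}

Under \eqref{M}, the proof shows that for a nonconstant sample $Q_n$ is negative on $(1/\oW,\widehat\sigma)$ and positive on $(\widehat\sigma,\infty)$. For $\nu>0$, put $\widehat q=1/[1+\varsigma(\nu,\oW)]$, so that $\nu\varsigma(\nu,\oW)\oW=\nu+\widehat q$. It follows that
\begin{align}\label{Psi}
\Psi_n(\nu)\equiv\nu Q_n(\varsigma(\nu,\oW))=\oZ+\nu\oY_4-(\nu+\widehat q)\frac{\oY_5}{\oW}
\quad\text{has the sign of }\ \widehat\mu-\nu .
\end{align}

\section{Asymptotic and uniform behavior of estimators}\label{s4}

\subsection{Fixed parameters}

Define
\[
a=\mu(\sigma+1)+\frac{\sigma}{\sigma+1},\qquad w_*=\frac1\sigma\Big(1+\frac1a\Big),\qquad \kappa=a\,\E[(W-w_*)h],
\]
and let $\kappa^-=\max\{-\kappa,0\}$. Since $a>\mu(\sigma+1)$, we have $1/\sigma<w_*<m$. For $h=h_T$, the next theorem evaluates the limits that \citet{VNS24} denote by $g_1(\E(\bm Y))$ and $g_2(\E(\bm Y))$.

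\begin{theorem}\label{limit}
Let $h$ be a test function satisfying \eqref{int}. If $z\ne0$, then almost surely
\begin{align}\label{lim}
\widehat\sigma\longrightarrow\sigma+\frac{\kappa^-}{zm},\qquad \frac1{\widehat\mu}\longrightarrow\frac1\mu+\frac{\kappa^-y_5}{z^2m}.
\end{align}
Whatever the value of $z$, $\widehat\psi\to\psi$ almost surely if and only if $\kappa\geqslant0$. If $\kappa>0$ and $\E(S^2)<\infty$, then $\sqrt n(\widehat\psi-\psi)$ has a centered normal limit.
\end{theorem}

\begin{proof}
The identity $(m\sigma-1)(\sigma+1)=1/\mu$ gives
\begin{align}\label{Qs}
Q_n(\sigma)=\mu^{-1}\PP_nS+\sigma(\sigma+1)\oZ(\oW-m),
\end{align}
which tends to zero almost surely by Lemma~\ref{stein}. Since $\mu(2m\sigma+m-1)=(a+1)/\sigma$, the same lemma gives
\[
Q_n'(\sigma)\longrightarrow z(2m\sigma+m-1)-y_5=ay_5-\frac{a+1}{\sigma}y_4=\kappa .
\]
So the discriminant $D_n=Q_n'(\sigma)^2-4\oZ\,\oW Q_n(\sigma)$ tends to $\kappa^2$. Moreover,
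\begin{align}\label{roots}
\widehat\sigma-\sigma=\frac{\sqrt{D_n}-Q_n'(\sigma)}{2\oZ\,\oW}=\frac{-2Q_n(\sigma)}{\sqrt{D_n}+Q_n'(\sigma)},
\end{align}
where the first form is valid if $\oZ\neq0$ and the second if $Q_n'(\sigma)>0$. The first form and $1/\widehat\mu=(\widehat\sigma\oY_5-\oY_4)/\oZ$ prove \eqref{lim}.

If $z=0$, then $y_4=\sigma y_5$ and $\kappa=-y_5$. Here $\kappa\neq0$, because $y_5-w_0y_4=\E[(W-w_0)h]>0$. By \eqref{roots} and the convention for $\oZ=0$, we get $\widehat\sigma\to\sigma$ if $\kappa>0$ and $|\widehat\sigma|\to\infty$ if $\kappa<0$. Near $(\sigma,m)$, $\widehat\mu$ is a smooth function of $(\widehat\sigma,\oW)$ with value $\mu$ at that point. This proves the criterion.

For $\kappa>0$, \eqref{roots} gives $\widehat\sigma-\sigma=-[1+o(1)]Q_n(\sigma)/\kappa$. The normal limit follows from \eqref{Qs}, the central limit theorem for $(S,W)$ and the delta method. For later use, we record that this calculation gives
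\begin{align}\label{infl}
\widehat\mu-\mu=\frac{a+1}{\sigma\kappa}\,\PP_nS+c_0(\oW-m)+o_{\PP}(n^{-1/2}),
\end{align}
where $c_0$ depends only on $h$ and $\psi$.
\end{proof}

\begin{corollary}\label{cor}
Under \eqref{M} and \eqref{int}, $\kappa>0$, and so $\widehat\psi$ is strongly consistent.
\end{corollary}

\begin{proof}
If $h(w_*)\geqslant0$, write
\[
\kappa/a=\E\{(W-w_*)[h(W)-h(w_*)]\}+h(w_*)(m-w_*).
\]
If $h(w_*)<0$, put $k=(1+w)h$ and use \eqref{mix} to write
\[
\kappa/a=(1-q)\,\E_\mu\{(W-w_*)[k(W)-k(w_*)]\}+(1-q)\,k(w_*)(1/\sigma-w_*).
\]
In each case the first term is positive, since $h$ and $k$ are nondecreasing and nonconstant. The second term is nonnegative, since $1/\sigma<w_*<m$.
\end{proof}

\subsection{The whole parameter space}

Recall $d$ and $\tau$ from \eqref{tau}, and let $\bm I(\psi)$ be the Fisher information of one observation. From now on, $x\lesssim y$ means that $x\leqslant Ky$ for an absolute constant $K$, and $x\asymp y$ means that $x\lesssim y\lesssim x$.

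\begin{theorem}\label{main}
There is an absolute constant $K$ such that the following statements hold for every generator, every $\psi\in(0,\infty)^2$, every $n\geqslant2$ and every $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] $\PP_\psi\{d(\widetilde\psi,\psi)>\varepsilon\}\leqslant K/(n\tau\varepsilon^2)$.
\item[(b)] $\widetilde\psi$ is strongly consistent, and $\sqrt n(\widetilde\psi-\psi)$ converges in distribution to $N_2(\bm 0,\bm\Sigma)$ with $\bm\Sigma\preceq K\bm I(\psi)^{-1}$.
\item[(c)] There is $\psi'$ with $d(\psi,\psi')=3\varepsilon$ such that every estimator $\check\psi$ satisfies
\[
\max_{\vartheta\in\{\psi,\psi'\}}\PP_\vartheta\{d(\check\psi,\vartheta)>\varepsilon\}\geqslant\frac12-K\varepsilon\sqrt{n\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $h$ is given by \eqref{hnew}. Put
\[
\rho=\min\{1,\sigma+\mu^2\},\qquad M=\frac{1+\mu}{\lambda},\qquad \theta=\gamma(M)\asymp\min\{1,M^{-1/3}\},
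\]
\[
b=\frac{\E(Wh)}{m},\qquad h_0=h-b,\qquad \Delta=b-\E(h).
\]
Then $\E(Gh_0)=0$, and Lemma~\ref{stein} reads
\begin{align}\label{zid}
z=\mu\Delta+qb.
\end{align}
We split $\Psi_n$ into a drift and a random remainder. Their sizes will be controlled by
\[
H=\min\{\mu\Delta,z\}\qquad\text{and}\qquad N=\theta^2+(1-q)\mathbf 1_{\{\mu<1\}}.
\]

\smallskip\noindent\emph{Step 1: decomposition.}
Let $\nu=\mu e^{\pm\varepsilon}$ and $q'=1/[1+\varsigma(\nu,m)]$, and define
\[
\xi=\zeta+\nu(1-W/m)h_0=\gamma+Uh_0+bU+\nu(1-W/m)h_0,\qquad
\beta_n=\frac{\nu-(\nu+\widehat q)m/\oW}{\mu+q}.
\]
Substituting $h=h_0+b$ in \eqref{Psi} gives $\Psi_n(\nu)=\PP_n\xi-b\widehat q+\beta_n\PP_n(Gh_0)$. By \eqref{zid}, $\E(\xi)=(\mu-\nu)\Delta+qb$. Therefore
\begin{align}\label{dec}
\begin{split}
\Psi_n(\nu)&=(\mu-\nu)\Delta+b(q-q')+R_n,\\
R_n&=\PP_n\xi-\E(\xi)+b(q'-\widehat q)+\beta_n\PP_n(Gh_0).
\end{split}
\end{align}
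By \eqref{lip} and the monotonicity of $\varsigma$, the ratio $q'/q$ lies between $1$ and $\nu/\mu$. Hence, for some $t\in[0,1]$,
\begin{align}\label{drift}
(\mu-\nu)\Delta+b(q-q')=(1-\nu/\mu)(\mu\Delta+tqb),\qquad \mu\Delta+tqb\geqslant H,
\end{align}
where the inequality follows from \eqref{zid}.

\smallskip\noindent\emph{Step 2: lower bounds for $H$.}
Integration by parts for the gamma density gives $\E_\mu(\gamma)=\mu[\E_{\mu+1}(h)-\E_\mu(h)]$. By \eqref{mix}, $\E(Uh)=q\E_{\mu+1}(h)$. So \eqref{zid} yields
\[
(\mu+q)\Delta=\E(\gamma)+\E(Uh)-q\E(h)=\E(\gamma)+\frac r\mu\,\E_\mu(\gamma),
\]
that is,
\[
\mu\Delta=(1-q)\E_\mu(\gamma)+\frac{\mu q}{\mu+q}\,\E_{\mu+1}(\gamma).
\]
By \eqref{margin}, $z\geqslant\E(\gamma)/2$. Since $\gamma$ is convex and decreasing and $m\leqslant M$, we also have $\E(\gamma)\geqslant\theta$. Consequently
\begin{align}\label{H}
H\geqslant\frac12\max\left\{\frac{\mu\theta}{1+\mu},\ (1-q)\E_\mu(\gamma)\right\}.
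\end{align}

\smallskip\noindent\emph{Step 3: moment bounds.}
Let $V=U+\mu|1-W/m|+G/\sqrt{1+\mu}$. We show that
\begin{align}\label{noise}
\E(\gamma^2+h_0^2V^2)+b^2r\lesssim N.
\end{align}
Note first that $\mu|1-W/m|\leqslant\min\{|G-\mu-q|,\ \mu+G\}$. Put $X=W/M=G/(1+\mu)$ and $\chi=\max\{1,X^{-1/3}\}$. From \eqref{hnew}, $\gamma(Mx)\leqslant\theta\max\{1,x^{-1/3}\}$. Integrating this inequality against $dx/x$, we obtain
\begin{align}\label{pt}
\gamma(W)\leqslant\theta\chi,\qquad |h(W)-h(M)|\leqslant3\theta\chi|X-1|.
\end{align}

Let $\alpha\in\{\mu,\mu+1,\mu+2\}$ with $\alpha\geqslant1$, so that $\alpha\asymp1+\mu$. The gamma moments satisfy $\E_\alpha(G^{-5/6})=\Gamma(\alpha-5/6)/\Gamma(\alpha)\lesssim\alpha^{-5/6}$ and $\E_\alpha(G-\alpha)^{20}\lesssim\alpha^{10}$. In the $L^k$ norms under $\E_\alpha$, this gives
\[
\|\chi\|_{5/2}\lesssim1,\qquad \|X-1\|_{20}\lesssim(1+\mu)^{-1/2},\qquad \|V\|_{20}\lesssim(1+\mu)^{1/2}.
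\]
By \eqref{mix}, $b$ is a convex combination of $\E_{\mu+1}(h)$ and $\E_{\mu+2}(h)$. Hence \eqref{pt} gives
\begin{align}\label{b}
|b-h(M)|\lesssim\theta(1+\mu)^{-1/2},\qquad |b|\lesssim1+\log^+(1/M).
\end{align}
H\"older's inequality with exponents $5/4$, $10$ and $10$ now shows that
\[
\E_\alpha(\gamma^2+h_0^2V^2)\lesssim\theta^2 .
\]

This covers both components of \eqref{mix}, except for $p_\mu$ when $\mu<1$. In that case, $\gamma\leqslant1/3$ and \eqref{b} give $|h_0|\lesssim1+|\log G|$. Also $U|h|\lesssim1$. Since $|b|\lesssim1+\lambda$ and $U\leqslant\min\{1,G/\lambda\}$, we have $U|b|\lesssim1+G$. Thus
\[
|h_0|V\lesssim1+G+(\mu+G)(1+|\log G|).
\]
As $\E_\mu(\log^2G)=\psi^{(1)}(\mu)+\psi^{(0)}(\mu)^2\lesssim\mu^{-2}$, it follows that $\E_\mu(\gamma^2+h_0^2V^2)\lesssim1$. This component has weight $1-q$, so the expectation in \eqref{noise} is $\lesssim N$.

It remains to bound $b^2r$. If $M\leqslant1$, then $r\leqslant1/\sigma\leqslant M$, and \eqref{b} gives $b^2r\lesssim1\lesssim\theta^2$. If $M>1$, then $b^2r\lesssim1-q$. This is enough when $\mu<1$. When $\mu\geqslant1$, we use $1-q\leqslant\sigma\leqslant2/M\lesssim\theta^2$. This proves \eqref{noise}.

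\smallskip\noindent\emph{Step 4: comparison of $N$ and $H$.}
We claim that
\begin{align}\label{ratio}
N/H^2\lesssim1/\rho.
\end{align}
If $\mu\geqslant1$, then $N=\theta^2$ and $H\gtrsim\theta$ by \eqref{H}, which proves the claim. Now let $\mu<1$, so that $\theta^2\asymp\min\{1,(\mu\sigma)^{2/3}\}$.

If $\sigma\leqslant\mu^2$, then $1-q\leqslant\sigma\leqslant(\mu\sigma)^{2/3}\leqslant1$, so $N\lesssim\theta^2$. Since $H\gtrsim\mu\theta$, we get $N/H^2\lesssim\mu^{-2}\leqslant2/\rho$.

If $\sigma>\mu^2$, then $\theta^2\lesssim\min\{1,\sigma\}\asymp1-q$, so $N\lesssim1-q$. Here $\lambda>\mu^3$, and $\gamma\geqslant1/6$ on $(0,1]$. Hence
\[
6\,\E_\mu(\gamma)\geqslant\int_0^{\mu^3}\frac{x^{\mu-1}e^{-x}}{\Gamma(\mu)}\,dx\geqslant\frac{\mu^{3\mu}}{e\,\Gamma(\mu+1)}\gtrsim1.
\]
By \eqref{H}, $H\gtrsim1-q$, and so $N/H^2\lesssim1/(1-q)\lesssim1/\rho$.

\smallskip\noindent\emph{Step 5: proof of (a).}
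Let $\Omega$ be the event $|\oW/m-1|\leqslant1/(2\sqrt{1+\mu})$. By \eqref{mom} and Chebyshev's inequality,
\[
\PP(\Omega^c)\leqslant\frac{8(1+\mu)}{n(\mu+q)}\lesssim\frac1{n\tau}.
\]
On $\Omega$, \eqref{lip} gives $\varsigma(\nu,\oW)\asymp\varsigma(\nu,m)\asymp\sigma$. The derivative of $1/(1+t)$ with respect to $\log t$ is $-t/(1+t)^2$, and $q/(\mu+q)\leqslant1/(1+\mu)$. It follows that, on $\Omega$,
\[
\widehat q\lesssim q,\qquad |q'-\widehat q|\lesssim r\,|\oW/m-1|,\qquad |\beta_n|\lesssim(1+\mu)^{-1/2}.
\]
Since $U\in[0,1]$ has mean $q$, we have $\Var(U)\leqslant r$. Also $r\leqslant\mu+q$. So \eqref{mom}, \eqref{dec} and \eqref{noise} give
\[
n\,\E(R_n^2\mathbf 1_\Omega)\lesssim\Var(\xi)+\frac{b^2r^2}{\mu+q}+\frac{\E(G^2h_0^2)}{1+\mu}\lesssim N.
\]

Suppose that $|\log(\widetilde\mu/\mu)|>\varepsilon$. By \eqref{Psi}, for one of the two values of $\nu$, the sign of $\Psi_n(\nu)$ is opposite to that of the drift \eqref{drift}. For this value, $|R_n|\geqslant|1-\nu/\mu|H\geqslant\varepsilon H/2$. Markov's inequality and \eqref{ratio} therefore give
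\begin{align}\label{mubound}
\PP\left\{\Big|\log\frac{\widetilde\mu}{\mu}\Big|>\varepsilon\right\}\lesssim\frac1{n\rho\varepsilon^2}+\frac1{n\tau}.
\end{align}
By \eqref{lip}, $|\log(\widetilde\sigma/\sigma)|\leqslant|\log(\widetilde\mu/\mu)|+|\log(\oW/m)|$. By \eqref{mom}, the last term exceeds $\varepsilon/2$ with probability $\lesssim1/(n\tau\varepsilon^2)$. Applying \eqref{mubound} with $\varepsilon/2$ and using $\tau\leqslant\rho$ proves (a).

\smallskip\noindent\emph{Step 6: proof of (b).}
Strong consistency and asymptotic normality follow from Theorem~\ref{limit} and Corollary~\ref{cor}. To bound the covariance, we use the mixed parametrization of an exponential family \citep{BN78}, in the form $(\log\mu,\log m)$. The score for $\log m$ is $m(W-m)/\Var(W)$. The score for $\log\mu$ is $\mu$ times the residual of the linear regression of $\log W$ on $W$. So the information matrix is $\operatorname{diag}(\omega,\ m^2/\Var(W))$, where $\omega$ is the variance of the latter score.

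By \eqref{mix}, $\Var(\log W)=\psi^{(1)}(\mu+1)+(1-q^2)/\mu^2$ and $\operatorname{Cov}(G,\log W)=1+r/\mu$. Using $q+r\leqslant1$ and $\psi^{(1)}(x)\leqslant1/x+1/x^2$, we find
\begin{align}\label{omega}
\omega=\mu^2\psi^{(1)}(\mu+1)+1-q^2-\frac{(\mu+r)^2}{\mu+q+r}\leqslant1-q^2+\frac{\mu^2}{(1+\mu)^2}\leqslant2\rho.
\end{align}
Let $v$ be the limiting variance of $\sqrt n\log(\widetilde\mu/\mu)$. If $v>0$, take $\varepsilon=\sqrt{v/n}$ in \eqref{mubound} and let $n\to\infty$. This gives $v\lesssim1/\rho\lesssim1/\omega$. The estimator of $m$ induced by $\widetilde\psi$ is $\oW$, so the second coordinate has limiting variance $\Var(W)/m^2$. A $2\times2$ covariance matrix is at most twice its diagonal part. This proves the matrix inequality in these coordinates, and the inequality is invariant under smooth reparametrization.

\smallskip\noindent\emph{Step 7: proof of (c).}
We use Le Cam's two-point method \citep[Chapter 2]{Ts09}. If $\tau=\rho$, take the path $\psi_t=(\mu e^t,\varsigma(\mu e^t,m))$. Otherwise take $\psi_t=(\mu,\sigma e^t)$. Let $\psi'=\psi_{3\varepsilon}$. By \eqref{lip}, $d(\psi,\psi_t)=t$ for $0\leqslant t\leqslant3\varepsilon$, so both coordinates change by bounded factors.

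The Fisher information for $t$ is $\omega$ on the first path and $\Var(G)$ on the second, each evaluated at $\psi_t$. By \eqref{omega} and \eqref{mom}, it is $\lesssim\tau$. Integrating the derivative of the square root of the density along the path gives
\[
\big\|\sqrt{f(\cdot;\psi)}-\sqrt{f(\cdot;\psi')}\big\|_2\lesssim\varepsilon\sqrt\tau.
\]
Squared Hellinger distance is subadditive over products, so the two laws of the sample are at total variation distance $\lesssim\varepsilon\sqrt{n\tau}$. The balls of radius $\varepsilon$ about $\psi$ and $\psi'$ are disjoint. Hence the two error probabilities add up to at least one minus this distance, which proves (c).
\end{proof}

\begin{remark}
The exponent $1/3$ in \eqref{hnew} is chosen for Step 4. For small $\mu$ and $\sigma$, the two terms of $\rho$ are equal on the curve $\sigma=\mu^2$. With this exponent, the two terms of $N$, of orders $(\mu\sigma)^{2/3}$ and $\sigma$, balance on the same curve. We have not tried to compute or optimize $K$.
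\end{remark}

\section{The original estimator for the generators of Table~\ref{tab}}\label{s5}

In this section $h=h_T$. By \eqref{hT}, replacing $T(x)$ with $T(x^s)$, $s\ne0$, does not change $h_T$. So Table~\ref{tab} involves only three test functions.

\paragraph{The eight distributions.}

\begin{proposition}
Let $T(x)$ be $x^s$, $\log(1+x^s)$ or $\exp(x^s)-1$, with $s\neq0$. Then the original estimator lies in $(0,\infty)^2$ for every nonconstant sample. It is strongly consistent and asymptotically normal at every $\psi$.
\end{proposition}

\begin{proof}
We may take $s=1$. With $w=T(y)$, $\eta=yT'/T$ and $k=y\eta'/\eta$, we have
\[
h=\eta\log y,\qquad\gamma=1+k\log y,\qquad\zeta=1+\Big(k+\frac{yT'}{1+T}\Big)\log y .
\]
For $T(x)=x$, $k=0$. For $T(x)=e^x-1$, $k=1-y/(e^y-1)\in[0,\min\{1,y\}]$. For $T(x)=\log(1+x)$, $k=1/(1+y)-\eta\in[-1,0]$.

In all three cases $k+yT'/(1+T)\leqslant2y$. Hence $\gamma\geqslant\zeta\geqslant1-2/e>0$ for $y<1$. For $y\geqslant1$ we have $\zeta\geqslant\gamma>0$. This is clear in the first two cases, and in the third it follows from
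\[
\gamma\geqslant1-\frac{y\log y}{(1+y)\log(1+y)}>0.
\]
Thus \eqref{M} holds. Also $|k|\leqslant1$, $\eta\leqslant1+w$ and $|\log y|\leqslant w+|\log w|$, so $\zeta(W)$ and $(1+W)h(W)$ have moments of all orders. Now apply Theorems~\ref{exist} and~\ref{limit} and Corollary~\ref{cor}.
\end{proof}

\paragraph{Rescaled power generators.}
In the unweighted family, consistency holds for $T(x)=cx^s$ with any $c>0$ \citep[Proposition 4.1]{VNS26}. In the weighted family there is a threshold, namely
\[
c_*=2\exp\Big\{3+\min_{\mu>0}\Big[\frac{27\mu}4+\psi^{(0)}(\mu+1)-\log\mu\Big]\Big\}.
\]
Taking $\mu=1/8$ and using $\psi^{(0)}(9/8)<0$ shows that $c_*<16e^{123/32}<1000$. Numerically, $c_*\approx507$.

\begin{proposition}
Let $T(x)=cx^s$, with $c>0$ and $s\ne0$. The original estimator lies in $(0,\infty)^2$ for every nonconstant sample if and only if $c\leqslant e^2$. It converges almost surely to $\psi$ for every $\psi$ if and only if $c\leqslant c_*$. For $c>c_*$ it is inconsistent on a nonempty open set of parameters.
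\end{proposition}

\begin{proof}
Here $h(w)=\log(w/c)$ and $\gamma=1$. So \eqref{M} says that $\log c\leqslant\min_w(1+1/w+\log w)=2$, and Theorem~\ref{exist} gives the first statement.

Put $L=\psi^{(0)}(\mu+1)-\log\lambda$. By \eqref{mix}, $\E(\log W)=L-(1-q)/\mu$ and $\E(W\log W)=mL+q/\lambda$. Since $a(m-w_*)=q^2/\mu$, we obtain
\begin{align}\label{kpow}
\mu(\sigma+1)^2\kappa=\frac{\mu(\sigma+1)^3}{\sigma}+[2(\sigma+1)-\log\sigma]+\psi^{(0)}(\mu+1)-\log\mu-\log c.
\end{align}
The first two terms on the right are both smallest at $\sigma=1/2$, where they equal $27\mu/4$ and $3+\log2$. So the minimum of the right side over $\psi$ is $\log(c_*/c)$. The remaining statements follow from Theorem~\ref{limit} and the continuity of \eqref{kpow}.
\end{proof}

\paragraph{Power generators with small parameters.}
Parts (a) and (b) of Theorem~\ref{main} both fail for the original estimator, already for the generators in the theorem of \citet{VNS24}.

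\begin{proposition}
Let $T(x)=x^s$, with $s\neq0$.
\begin{enumerate}
\item[(a)] If $\mu=\sigma=n^{-3/4}$, then $\PP(\widehat\mu>2\mu)\to1/2$, whereas $d(\widetilde\psi,\psi)\to0$ in probability.
\item[(b)] The ratio of the asymptotic variance of $\widehat\mu$ to that of $\widetilde\mu$ tends to infinity as $\mu=\sigma\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\ell=-\log\lambda=-2\log\mu$, so that $h_T(W)=\log G+\ell$.

(a) Since $n\tau\geqslant n^{1/4}$, the statement about $\widetilde\psi$ follows from Theorem~\ref{main}. For the original estimator and $\nu=2\mu$, \eqref{Psi} becomes
\[
\Psi_n(\nu)=1+\PP_n[(U+\nu)\log G]-(\nu+\widehat q)\frac{\PP_n(G\log G)}{\PP_nG}+\ell(\PP_nU-\widehat q).
\]
By \eqref{mom} and \eqref{lip}, both $1-\widehat q$ and $1-\PP_nU$ are $O_{\PP}(\mu)$.

Let $G'$ be gamma with shape $1+\mu$ and rate one. By \eqref{mix}, we may take $G=G'$ outside an independent event of probability $1-q\leqslant\mu$, on which $G$ is gamma with shape $\mu$. Outside this event, use $1-U=\lambda/(\lambda+G)\leqslant\mu/\sqrt G$. On it, use $U|\log G|\leqslant1+\ell+G$ and $\mu\E_\mu|\log G|\lesssim1$. We obtain
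\[
\E|(U+\nu)\log G-\log G'|+\E|G\log G-G'\log G'|+\E|G-G'|=O(\mu\ell).
\]
Since $\mu\ell=o(n^{-1/2})$, coupling each observation in this way gives
\[
\Psi_n(\nu)=1+\PP_n\log G'-\frac{\PP_n(G'\log G')}{\PP_nG'}+o_{\PP}(n^{-1/2}).
\]
With expectations in place of averages, the main term equals $\mu/(1+\mu)=o(n^{-1/2})$. By Lyapunov's theorem and the delta method, $\sqrt n\,\Psi_n(\nu)$ has a centered normal limit. Its variance is that of $(1-E)\log E+\psi^{(0)}(2)E$, with $E$ standard exponential, and so it is positive. By \eqref{Psi}, $\PP(\widehat\mu>2\mu)=\PP\{\Psi_n(\nu)>0\}\to1/2$.

(b) By \eqref{kpow} with $c=1$, the coefficient of $\PP_nS$ in \eqref{infl} is asymptotic to $1/\ell$. Up to an affine function of $G$, the score $S$ equals $(U+\mu-G)\log G-\ell(1-U)$. On $1\leqslant G\leqslant2$ this converges uniformly to $(1-G)\log G$, which is not affine, and the density of $G$ stays bounded below there. Hence the asymptotic variance of $\widehat\mu$ is $\gtrsim\ell^{-2}$ for small $\mu$. By Step 6 of the proof of Theorem~\ref{main}, that of $\widetilde\mu$ is $\lesssim\mu^2/\rho\leqslant\mu$. The ratio is therefore $\gtrsim1/(\mu\ell^2)$, which tends to infinity.
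\end{proof}

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1978)]{BN78}
Barndorff-Nielsen, O. 1978. \emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Ebner et al.(2023)]{EFGPS}
Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. 2023. ``Stein's method of moments.'' arXiv:2305.19031.

\bibitem[Kim and Jang(2021)]{KJ21}
Kim, H.-M. and Jang, Y.-H. 2021. ``New closed-form estimators for weighted Lindley distribution.'' \emph{Journal of the Korean Statistical Society} 50:580--606.

\bibitem[Kim et al.(2024)]{KJAZ24}
Kim, H.-M., Jang, Y.-H., Arnold, B. C. and Zhao, J. 2024. ``New efficient estimators for the weighted Lindley distribution.'' \emph{Communications in Statistics -- Theory and Methods}.

\bibitem[Ramos et al.(2021)]{RRRL}
Ramos, P. L., Ramos, E., Rodrigues, F. A. and Louzada, F. 2021. ``Noniterative likelihood-derived estimation through auxiliary estimating equations.'' arXiv:2102.07356, revised version.

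\bibitem[Tamae et al.(2020)]{TIK20}
Tamae, H., Irie, K. and Kubokawa, T. 2020. ``A score-adjusted approach to closed-form estimators for the gamma and beta distributions.'' \emph{Japanese Journal of Statistics and Data Science} 3:543--561.

\bibitem[Tsybakov(2009)]{Ts09}
Tsybakov, A. B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vila et al.(2024)]{VNS24}
Vila, R., Nakano, E. and Saulo, H. 2024. ``Novel closed-form point estimators for a weighted exponential family derived from likelihood equations.'' \emph{Stat} 13(3):e723. arXiv:2405.16192.

\bibitem[Vila et al.(2026)]{VNS26}
Vila, R., Nakano, E. and Saulo, H. 2026. ``Closed-form estimators for an exponential family derived from likelihood equations.'' arXiv:2405.14509, version of June 2026.

\bibitem[Vila and Saulo(2024)]{VS24}
Vila, R. and Saulo, H. 2024. ``Moment-type estimators for a weighted exponential family.'' arXiv:2409.02204.

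\bibitem[Ye and Chen(2017)]{YC17}
Ye, Z.-S. and Chen, N. 2017. ``Closed-form estimators for the gamma distribution derived from likelihood equations.'' \emph{The American Statistician} 71(2):177--181.

\end{thebibliography}

\end{document}
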